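# Optimal rates for non-linear transformations of unknown quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a smooth, not necessarily linear, map between finite-dimensional quantum state spaces, with invertible values. We determine how many copies of a completely unknown state $\varrho$ are needed per copy of $f(\varrho)$ when many copies are produced jointly. We give a single-copy formula for each of three error criteria.

If the trace-norm error has to vanish, the rate is the largest expectation value of an explicit curvature operator of $f$. If the output has to be correct up to a factor tending to one in the operator order, with a flagged failure of vanishing probability allowed, the rate is the largest eigenvalue of the same operator. If no error is allowed, $f$ has to be a polynomial, and the rate is given by a two-point formula for its complex extension. In this case we also prove a finite-size bound.

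The second rate is also the optimal constant in a data processing inequality under $f$ for a class of multi-variate Rényi divergences of invertible states. The same inequality follows for the geometric relative entropies, and for the barycentric Rényi divergences with probability weights that they generate.

## I. INTRODUCTION

Given two families of states $(W_j)$ and $(V_j)$, one would like to know at what rate an operation that does not depend on $j$ can turn copies of $W_j$ into copies of $V_j$. For finitely many commuting states with equal supports, this is decided by the multi-variate Rényi divergences [1, 2].

This problem was a main motivation of Mosonyi, Bunth and Vrana [3], who studied divergences of non-commuting families indexed by arbitrary sets, and introduced the geometric relative entropies and the barycentric Rényi divergences. Every additive and monotone divergence gives a necessary condition for convertibility, and they pointed out that sufficient conditions were missing. Since then, the regularized barycentric divergences have been computed on invertible inputs [4], and the additive and monotone Rényi divergences of two invertible states have been classified [5].

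Here we solve the conversion problem when the input family is the whole state space, and the target family is smooth and consists of invertible states. The target is then a map $f$, and the task is
$$\varrho^{\otimes n}\longmapsto f(\varrho)^{\otimes m}\qquad\text{for every state }\varrho .$$
This is a quantum, many-output relative of the Bernoulli factory problem [6].

To state the result, write states as $\varrho_x:=xx^*/\operatorname{Tr}xx^*$. For operators $x,e$ that are orthonormal in the Hilbert–Schmidt inner product, let $A,B,C$ be the value, the $\partial_t$-derivative and the $\partial_t\partial_{\bar t}$-derivative of $t\mapsto f(\varrho_{x+te})$ at $0\in\mathbb C$. Set
$$\kappa_{x,e}:=A^{-1/2}\left(BA^{-1}B^*-C\right)A^{-1/2}. \tag{I.1}$$
We prove that the smallest asymptotic value of $n/m$ is
$$\kappa_{\rm av}(f):=\max_{x,e}\operatorname{Tr}A\kappa_{x,e}\qquad\text{for vanishing trace-norm error,} \tag{I.2}$$
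$$\kappa_{\max}(f):=\max_{x,e}\lambda_{\max}(\kappa_{x,e})\qquad\text{for vanishing relative error,} \tag{I.3}$$
where the second criterion allows a flagged failure of vanishing probability. Zero error is possible exactly when $f$ is a polynomial, and then the rate is
$$\kappa_{\rm glob}(f):=\sup_{x,y}\frac{\log\left\|f(\varrho_x)^{-1/2}\,f\!\left(\frac{xy^*}{\operatorname{Tr}xy^*}\right)f(\varrho_y)^{-1/2}\right\|}{-\log|\operatorname{Tr}xy^*|}. \tag{I.4}$$
The supremum is over Hilbert–Schmidt unit vectors with $0<|\operatorname{Tr}xy^*|<1$.

The closest earlier results in quantum information are the following. Dong, Quintino, Soeda and Murao [7] characterized the number of inputs needed for one exact output of a linear positive map. Vanishing-error rates are known for certain group-covariant families, including pure states [8] and qubits of fixed purity [9]. Formula (I.2) is in the spirit of these results and of local asymptotic normality [10]. We are not aware of earlier rate formulas of the type (I.3) or (I.4).

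Our proofs of the latter two build on ideas from complex geometry. For (I.3) we adapt Tian's peak section method [11]. For (I.4) we prove a version of the positivity theorem of Catlin and D'Angelo [12], using integral operators as in [12, 13]. Those results concern high powers of a line bundle. We need full tensor powers of a vector bundle, whose rank grows exponentially, and we also have to control the trace of the resulting map.

The paper is organized as follows. Section II collects the tools that we use, and Section III contains the definitions and the main theorem. Its three parts are proved in Sections IV–VI. In Section VII we derive data processing inequalities for non-linear maps, and in Section VIII we discuss examples.

## II. PRELIMINARIES

Let $\mathcal H,\mathcal K$ be finite-dimensional Hilbert spaces with $d:=\dim\mathcal H\ge2$. We write $\mathcal B(\mathcal H)$ for the operators and $\mathcal S(\mathcal H)$ for the states on $\mathcal H$. The operator norm is $\|\cdot\|$, Hilbert space norms are $|\cdot|$, and CP stands for completely positive. For $X\in\mathcal B(\mathcal K)$, $X^{(i)}$ denotes $X$ acting on the $i$-th factor of $\mathcal K^{\otimes m}$.

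Let $E:=\mathcal B(\mathcal H)$ with $\langle x,y\rangle:=\operatorname{Tr}x^*y$, and let $p:=d^2-1$. A *frame* is an orthonormal pair $(x,e)$ in $E$. We write $dx$ for the uniform probability measure on the unit sphere of $E$. The projection onto the symmetric subspace $\operatorname{Sym}^nE$ is
$$D_n\int|x\rangle\langle x|^{\otimes n}dx,\qquad D_n:=\binom{n+p}{p}. \tag{II.1}$$
Two independent uniform unit vectors $x,y$ can be represented, up to the phase of $y$, as
$$y=\frac{x+te}{\sqrt{1+|t|^2}}. \tag{II.2}$$
Here the frame $(x,e)$, the phase of $t$ and $|t|$ are independent, the first two are uniform, and $u:=1-|\langle x,y\rangle|^2=|t|^2/(1+|t|^2)$ has density $pu^{p-1}$ on $[0,1]$.

The following random purification channel is due to [14]; the short proof is from [15].

**Lemma II.1.** There is a channel $\mathcal R:\mathcal B(\mathcal H^{\otimes n})\to\mathcal B(\operatorname{Sym}^nE)$ such that for every state $\varrho$,
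$$\mathcal R(\varrho^{\otimes n})=\int|\varrho^{1/2}U\rangle\langle\varrho^{1/2}U|^{\otimes n}\,dU,$$
where $dU$ is the Haar measure on the unitaries of $\mathcal H$.

*Proof.* Let $\Gamma:=\int|U\rangle\langle U|^{\otimes n}dU$, and let $L_X$ be left multiplication by $X$ on $E^{\otimes n}$. The map $\mathcal R(X):=\Gamma^{1/2}L_X\Gamma^{1/2}$ is CP and trace-preserving. The operator $\Gamma$ commutes with $L_{V^{\otimes n}}$ for every unitary $V$, and hence for every $V\in\mathcal B(\mathcal H)$. Take $V=\varrho^{1/2}$. $\square$

Let $\mathcal P_n$ be the space of homogeneous complex polynomial maps $E\to\mathcal K^{\otimes m}$ of degree $n$. A *kernel of degree $n$* is a function
$$P(x,y)=\sum_{i,j}a_{ij}|s_i(x)\rangle\langle s_j(y)|,$$
where $(s_i)$ is a basis of $\mathcal P_n$. It is *positive* if $(a_{ij})\ge0$. We define an operator $M_P$ on $\operatorname{Sym}^nE$ by $\langle y^{\otimes n},M_Px^{\otimes n}\rangle=\operatorname{Tr}P(x,y)$.

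**Lemma II.2.** For every positive kernel $P$ of degree $n$ there is a CP map $\Lambda$ with
$$\Lambda(\varrho^{\otimes n})=\int P(\varrho^{1/2}U,\varrho^{1/2}U)\,dU .$$
It is trace-preserving if $M_P=I$, and trace non-increasing if $M_P\le I$.

*Proof.* Write $P(x,y)=\sum_jK_j|x^{\otimes n}\rangle\langle y^{\otimes n}|K_j^*$ with linear maps $K_j$ on $\operatorname{Sym}^nE$. Then $M_P=\sum_jK_j^*K_j$, and we take $\Lambda:=\sum_jK_j\mathcal R(\cdot)K_j^*$. $\square$

**Lemma II.3.** Let $J$ be a self-adjoint operator on $\mathbb C^p\otimes\mathcal K$ whose expectation is at least $\delta$ in every product state. Let $J_{0i}$ denote $J$ acting on $\mathbb C^p$ and the $i$-th factor of $\mathcal K^{\otimes m}$. Then
$$\frac1m\sum_{i=1}^mJ_{0i}\ \ge\ \left(\delta-\frac{2\|J\|(\dim\mathcal K)^2}{m}\right)I .$$

*Proof.* The smallest eigenvalue of the left-hand side is $\operatorname{Tr}J\omega$ for a state $\omega$ that has a permutation-invariant extension to $m$ copies of $\mathcal K$. By the de Finetti-type theorem of [16], in the form given in [7, Lemma 8], $(1-\eta)\omega+\eta\omega'$ is separable for some state $\omega'$ and some $\eta\le(\dim\mathcal K)^2/m$. $\square$

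We also use Hörmander's $L^2$-estimate. The version below is [17, Chapter VIII, Theorem 6.1], applied after twisting by the anticanonical bundle $\mathcal O(p+1)$. Let $\mu$ be the Fubini–Study volume on $\mathbb P(E)$. In the chart $x^\perp\ni\zeta\mapsto[x+\zeta]$ around a unit vector $x$, it is $(1+|\zeta|^2)^{-p-1}d\zeta$.

**Lemma II.4.** Consider a holomorphic vector bundle on $\mathbb P(E)$ with a smooth Hermitian metric. Assume that it is Nakano semi-positive, i.e., around every point it has a holomorphic trivialization in which the squared length of $v$ is
$$|v|^2-\langle\zeta\otimes v,N(\zeta\otimes v)\rangle+O(|\zeta|^3|v|^2)\qquad\text{with }N\ge0.$$
Then for every smooth section $\sigma$ there is a holomorphic section $s$ with
$$\int|\sigma-s|^2d\mu\le c_p\int|\bar\partial\sigma|^2d\mu ,$$
where $c_p$ depends only on $p$.

## III. SIMULATION RATES AND CURVATURE

**Definition III.1.** A map $f:\mathcal S(\mathcal H)\to\mathcal S(\mathcal K)$ is *admissible* if it is $C^\infty$ up to the boundary and all its values are invertible.

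Consider CP maps $\Lambda_m:\mathcal B(\mathcal H^{\otimes n})\to\mathcal B(\mathcal K^{\otimes m})$ with $n=\lceil Rm\rceil$, given for all large $m$, and numbers $\varepsilon_m\to0$. We impose one of the following for every $\varrho\in\mathcal S(\mathcal H)$:

- **(tr)** $\Lambda_m$ is trace-preserving, and $\|\Lambda_m(\varrho^{\otimes n})-f(\varrho)^{\otimes m}\|_1\le\varepsilon_m$.
- **(rel)** $\Lambda_m$ is trace non-increasing, and $e^{-\varepsilon_m}f(\varrho)^{\otimes m}\le\Lambda_m(\varrho^{\otimes n})\le f(\varrho)^{\otimes m}$.
- **(ex)** $\Lambda_m$ is trace-preserving, and $\Lambda_m(\varrho^{\otimes n})=f(\varrho)^{\otimes m}$.

The rates $R_{\rm tr}(f)$, $R_{\rm rel}(f)$ and $R_{\rm ex}(f)$ are the infima of the $R\ge0$ for which such maps exist, with $\inf\emptyset:=+\infty$.

Under (rel) the protocol reports failure with probability at most $\varepsilon_m$. Every outcome of every measurement on the output, however unlikely, has the correct probability up to a factor $e^{\varepsilon_m}$.

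For $x\ne0$ we write $F(x):=f(\varrho_x)$. We call $\kappa_{x,e}$ in (I.1) the *curvature operator* of $f$ at the frame $(x,e)$. In terms of the complexified derivatives of $f$ at $\varrho=xx^*$,
$$A=f(\varrho),\qquad B=f'_\varrho(ex^*),\qquad C=f'_\varrho(ee^*-\varrho)+f''_\varrho(ex^*,xe^*).$$
Since $\operatorname{Tr}B=\operatorname{Tr}C=0$, we have
$$\operatorname{Tr}A\kappa_{x,e}=\operatorname{Tr}BA^{-1}B^*,\qquad 0\le\kappa_{\rm av}(f)\le\kappa_{\max}(f). \tag{III.1}$$
A polynomial $f$ is always extended to all complex operators of trace one.

**Theorem III.2.** Let $f$ be admissible.

(i) $R_{\rm tr}(f)=\kappa_{\rm av}(f)$.

(ii) $R_{\rm rel}(f)=\kappa_{\max}(f)$.

(iii) If $f$ is a polynomial, then $R_{\rm ex}(f)=\kappa_{\rm glob}(f)<+\infty$. Otherwise $R_{\rm ex}(f)=+\infty$.

**Remark III.3.** Substituting $Z=ex^*$ with invertible $x$ gives
$$\kappa_{\rm av}(f)=\sup_{\varrho>0}\ \sup_{Z\ne0,\ \operatorname{Tr}Z=0}\frac{\operatorname{Tr}f'_\varrho(Z)f(\varrho)^{-1}f'_\varrho(Z)^*}{\operatorname{Tr}Z\varrho^{-1}Z^*}.$$
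This is the largest factor by which $f$ multiplies the complex right logarithmic derivative information, the quantity that also appears in [9].

## IV. RELATIVE ERROR

### A. The lower bound

**Lemma IV.1.** Let $(x,e)$ be a frame and $\lambda:=\lambda_{\max}(\kappa_{x,e})$. There is a function $v(t)=v_0+\bar tv_1\in\mathcal K$ such that $\varphi(t):=\langle v(t),F(x+te)v(t)\rangle$ satisfies
$$\varphi(0)=1,\qquad\partial_t\varphi(0)=0,\qquad\partial_t\partial_{\bar t}\varphi(0)=-\lambda .$$

*Proof.* Let $A^{1/2}v_0$ be a unit eigenvector of $\kappa_{x,e}$ for $\lambda$, and let $v_1:=-A^{-1}B^*v_0$. Then $\partial_t\varphi(0)=\langle v_1,Av_0\rangle+\langle v_0,Bv_0\rangle=0$, and
$$\partial_t\partial_{\bar t}\varphi(0)=\langle v_1,Av_1\rangle+2\operatorname{Re}\langle v_0,Bv_1\rangle+\langle v_0,Cv_0\rangle=\langle v_0,(C-BA^{-1}B^*)v_0\rangle=-\lambda.\quad\square$$

**Proposition IV.2.** If (rel) holds at rate $R$, even if only with $\varepsilon_m=o(m)$, then $R\ge\kappa_{\max}(f)$.

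*Proof.* Let $v(t)$ be as in Lemma IV.1. By the Kraus representation,
$$\left\langle v(t)^{\otimes m},\Lambda_m\big([(x+te)(x+te)^*]^{\otimes n}\big)v(t)^{\otimes m}\right\rangle$$
is a sum of squared moduli of polynomials in $t$. Hence its logarithm is subharmonic. After division by $m$, these logarithms converge uniformly near $0$ to $R\log(1+|t|^2)+\log\varphi(t)$. The limit is subharmonic, and its $\partial_t\partial_{\bar t}$-derivative at $0$ is $R-\lambda$. $\square$

### B. Approximation by positive kernels

**Proposition IV.3.** Let $R>\kappa_{\max}(f)$ and $n=\lceil Rm\rceil$. There are positive kernels $P_m$ of degree $n$ such that, uniformly over unit vectors $x$,
$$(1-o(1))F(x)^{\otimes m}\le P_m(x,x)\le(1+o(1))F(x)^{\otimes m}.$$

*Proof.* Let $\delta:=R-\kappa_{\max}(f)$. All estimates below are uniform in $x$, and the constants in $O(\cdot)$ do not depend on $m$.

Sections of $\mathcal O(n)\otimes\mathcal K^{\otimes m}$ are maps $s:E\setminus\{0\}\to\mathcal K^{\otimes m}$ with $s(\lambda y)=\lambda^ns(y)$, and the holomorphic ones form $\mathcal P_n$. We give this bundle the metric $|\hat s(y)|$, where
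$$\hat s(y):=|y|^{-n}\big(F(y)^{-1/2}\big)^{\otimes m}s(y). \tag{IV.1}$$

*Step 1: A local trivialization.* For a unit vector $x$ and $\zeta\in x^\perp$, let $\kappa_x(\zeta):=|\zeta|^2\kappa_{x,\zeta/|\zeta|}$. This is an operator-valued Hermitian form in $\zeta$. Define
$$\theta_x(\zeta):=\frac nm|\zeta|^2I-\kappa_x(\zeta),\qquad\Theta_x(\zeta):=\frac1m\sum_{i=1}^m\theta_x(\zeta)^{(i)} .$$
Both are at least $\delta|\zeta|^2I$ and have norm $O(|\zeta|^2)$.

Take the second-order Taylor polynomial of $A^{-1/2}F(x+\zeta)A^{-1/2}$, where $A=F(x)$. Let $g_x(\zeta)$ be the sum of its terms that do not contain $\bar\zeta$. Comparing the mixed terms gives
$$A^{-1/2}F(x+\zeta)A^{-1/2}=g_x(\zeta)\left(I-\kappa_x(\zeta)+O(|\zeta|^3)\right)g_x(\zeta)^* .$$
For a small fixed $c_0>0$ and $|\zeta|\le c_0$, we trivialize the bundle by
$$s(x+\zeta)=\big(A^{1/2}g_x(\zeta)\big)^{\otimes m}\,\tilde s(\zeta).$$
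Then $\tilde s(0)=\hat s(x)$ and $\hat s(x+\zeta)=V^{\otimes m}\tilde s(\zeta)$, where
$$V:=(1+|\zeta|^2)^{-n/(2m)}F(x+\zeta)^{-1/2}A^{1/2}g_x(\zeta).$$
We have $V=I+O(|\zeta|)$ and $V^*V=I-\theta_x(\zeta)+O(|\zeta|^3)$. The polar decomposition is therefore
$$V=U\exp\left(-\tfrac12\theta_x(\zeta)+O(|\zeta|^3)\right),\qquad U=I+O(|\zeta|). \tag{IV.2}$$
We choose $c_0$ so small that $V^*V\le e^{-\delta|\zeta|^2/2}I$.

*Step 2: Nakano positivity.* Define $J$ on $x^\perp\otimes\mathcal K$ by $\langle\zeta\otimes v,J(\zeta\otimes v)\rangle=\langle v,\theta_x(\zeta)v\rangle$. In our trivialization the metric is $(V^*V)^{\otimes m}$, so the operator $N$ of Lemma II.4 is $\sum_iJ_{0i}$. By Lemma II.3, it is positive for every $x$ once $m$ is large. Thus Lemma II.4 applies.

*Step 3: An inner product.* Let
$$S_x:=\int_{x^\perp}e^{-\Theta_x(z)}dz .$$
This operator depends only on $[x]$, and both $S_x$ and $S_x^{-1}$ are $O(1)$. Define
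$$\|s\|_*^2:=m^p\int\langle\hat s(y),S_y^{-1}\hat s(y)\rangle\,d\mu(y).$$
In the coordinate $z=\sqrt m\,\zeta$, the integrand is $\langle\tilde s,\Omega(z)\tilde s\rangle\,dz$, where
$$\Omega(z)=(1+|\zeta|^2)^{-p-1}(V^*)^{\otimes m}S_{x+\zeta}^{-1}V^{\otimes m}=O\big(e^{-\delta|z|^2/2}\big). \tag{IV.3}$$
Let $\Omega_0(z):=e^{-\Theta_x(z)/2}S_x^{-1}e^{-\Theta_x(z)/2}$. We claim that for every fixed $T$,
$$\sup_{|z|\le T}\|\Omega(z)-\Omega_0(z)\|=o(1),\qquad\int\Omega_0(z)\,dz=I+O(1/m). \tag{IV.4}$$

For $|z|\le T$, (IV.2) gives
$$V^{\otimes m}=U^{\otimes m}\exp\big(-\Theta_x(z)/2+O(T^3m^{-1/2})\big).$$
Identify $(x+\zeta)^\perp$ with $x^\perp$ by a unitary that is $O(|\zeta|)$-close to the identity. Then $(U^*)^{\otimes m}S_{x+\zeta}U^{\otimes m}$ is given by the integral that defines $S_x$, with $\theta_x(z')$ replaced by another Hermitian form. That form is still at least $\delta|z'|^2I$, and differs from $\theta_x(z')$ by $O(|\zeta||z'|^2)$. Duhamel's formula gives $\|e^{-X}-e^{-Y}\|\le e^{-a}\|X-Y\|$ for $X,Y\ge aI$. Hence
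$$(U^*)^{\otimes m}S_{x+\zeta}U^{\otimes m}=S_x+O(|\zeta|),$$
which proves the first claim.

For the second claim, note that
$$[\Theta_x(z),\Theta_x(z')]=\frac1{m^2}\sum_i[\theta_x(z),\theta_x(z')]^{(i)}=O\big(|z|^2|z'|^2/m\big).$$
Duhamel's formula also gives $\|[e^{-X},e^{-Y}]\|\le e^{-a-b}\|[X,Y]\|$ for $X\ge aI$, $Y\ge bI$. So the commutator of $e^{-\Theta_x(z)/2}$ with $S_x$, and hence with $S_x^{-1}$, is $O(|z|^2e^{-\delta|z|^2/2}/m)$. Therefore
$$\int\Omega_0(z)\,dz=S_x^{-1}\int e^{-\Theta_x(z)}dz+O(1/m)=I+O(1/m).$$

*Step 4: Point evaluations.* Suppose that a smooth section $s$ is holomorphic on $|\zeta|<c_0/2$. The weight $\Omega_0$ is invariant under $z\mapsto e^{i\phi}z$. By the mean value property and convexity, the average of $\langle\tilde s,\Omega_0\tilde s\rangle$ over such a circle is at least $\langle\tilde s(0),\Omega_0\tilde s(0)\rangle$.

On $|z|\le T$ the weight $\Omega_0$ is bounded below, so (IV.4) gives $\Omega\ge(1-o(1))\Omega_0$ there. Integrating over this ball, and letting $m\to\infty$ and then $T\to\infty$, we obtain
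$$|\hat s(x)|\le(1+o(1))\|s\|_*, \tag{IV.5}$$
uniformly in $s$.

Conversely, let $v\in\mathcal K^{\otimes m}$ be a unit vector. Fix a radial cutoff $0\le\chi\le1$ that is supported in $|\zeta|<c_0$ and equals $1$ on $|\zeta|\le c_0/2$. Define a section $\sigma$ by $\tilde\sigma:=\chi v$. By (IV.3) and (IV.4), $\|\sigma\|_*\le1+o(1)$.

The form $\bar\partial\sigma$ is supported in $|\zeta|\ge c_0/2$, where its length is exponentially small in $m$. Lemma II.4 thus gives $s\in\mathcal P_n$ with $\|\sigma-s\|_*=o(1)$. Applying (IV.5) to $\sigma-s$, we get
$$\hat s(x)=v+o(1),\qquad\|s\|_*\le1+o(1). \tag{IV.6}$$

Let $\mathrm{ev}_x:(\mathcal P_n,\|\cdot\|_*)\to\mathcal K^{\otimes m}$ be the map $s\mapsto\hat s(x)$. By (IV.5) and (IV.6), $\|\mathrm{ev}_x^*v\|_*=1+o(1)$ uniformly over unit vectors $v$. Hence $\mathrm{ev}_x\mathrm{ev}_x^*=I+o(1)$.

For an orthonormal basis $(s_j)$ of $\mathcal P_n$, we have $\mathrm{ev}_x\mathrm{ev}_x^*=\sum_j|\hat s_j(x)\rangle\langle\hat s_j(x)|$. So $P_m(x,y):=\sum_j|s_j(x)\rangle\langle s_j(y)|$ has the required property. $\square$

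### C. Normalization

Proposition IV.3 controls $M_{P_m}$ only on the vectors $x^{\otimes n}$. A small fraction of extra copies improves this to a bound in operator norm.

**Lemma IV.4.** Let $P_m$ be as in Proposition IV.3, let $\eta>0$, and let $\ell:=\lceil\eta n\rceil$. The positive kernel $P'_m(x,y):=\langle y,x\rangle^\ell P_m(x,y)$ satisfies $\|M_{P_m'}-I\|\to0$.

*Proof.* Let $h_m(x,y):=\operatorname{Tr}P_m(x,y)-\langle y,x\rangle^n$. By positivity and the Cauchy–Schwarz inequality, $|h_m(x,y)|\le3|x|^n|y|^n$ for large $m$. By (II.1) and the Schur test,
$$\|M_{P'_m}-I\|\le D_{n+\ell}\,\sup_{|x|=1}\int|\langle x,y\rangle|^\ell\,|h_m(x,y)|\,dy .$$
We have $D_{n+\ell}=O(n^p)$. With $u$ as in Section II, the region $u>T/n$ contributes $O\big(\int_T^\infty e^{-\eta a/2}a^{p-1}da\big)$, which is small for large $T$. The remaining region has measure $(T/n)^p$, so it suffices to show that $h_m\to0$ uniformly there.

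For any sequence of frames $(x_m,e_m)$, consider the entire functions
$$(t,\tau)\longmapsto h_m\big(x_m+te_m/\sqrt n,\ x_m+\bar\tau e_m/\sqrt n\big).$$
They are bounded by $3e^{(|t|^2+|\tau|^2)/2}$, and they tend to $0$ on $\{\tau=\bar t\}$. An entire function that vanishes on this set is zero. By Montel's theorem they therefore tend to $0$ locally uniformly. $\square$

*Proof of Theorem III.2 (ii).* Multiply $P'_m$ by a factor $1-o(1)$, chosen so that $M_{P'_m}\le I$ and $P'_m(x,x)\le F(x)^{\otimes m}$ for all unit vectors $x$. Since $F(\varrho^{1/2}U)=f(\varrho)$, Lemma II.2 gives maps that satisfy (rel) and use $n+\ell$ copies. As $R>\kappa_{\max}(f)$ and $\eta>0$ are arbitrary, $R_{\rm rel}(f)\le\kappa_{\max}(f)$. The converse is Proposition IV.2. $\square$

## V. ZERO ERROR

Let $f$ be an admissible polynomial. For $\langle x,y\rangle\ne0$, put
$$\varrho_{x,y}:=\frac{xy^*}{\langle y,x\rangle},\qquad\nu(x,y):=\big\|F(x)^{-1/2}f(\varrho_{x,y})F(y)^{-1/2}\big\| .$$
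For a frame $(x,e)$, define holomorphic functions near $0\in\mathbb C^2$ by
$$k(t,\tau):=A^{-1/2}f(\varrho_{x+te,\,x+\bar\tau e})A^{-1/2},\qquad w(t,\tau):=k(0,\tau)\,k(t,\tau)^{-1}k(t,0).$$
We have $w(t,0)=w(0,\tau)=I$, and expanding gives
$$w(t,\tau)=I+t\tau\,\kappa_{x,e}+O\big(|t\tau|(|t|+|\tau|)\big). \tag{V.1}$$

**Lemma V.1.** $\max\{\kappa_{\max}(f),\deg f\}\le\kappa_{\rm glob}(f)<+\infty$.

*Proof.* We have $\nu(x,x+te)^2=\|w(t,\bar t)\|$. By (V.1), the quotient in (I.4) for $y$ as in (II.2) tends to $\lambda_{\max}(\kappa_{x,e})$ as $t\to0$, uniformly in the frame. When $|\langle x,y\rangle|$ is bounded away from $1$, the quotient is bounded above, because $\nu(x,y)=O(|\langle x,y\rangle|^{-\deg f})$.

For the degree bound, assume that $f$ is not constant. Choose a traceless $Z$ such that $\|f(I/d+aZ)\|$ grows like $a^{\deg f}$ as $a\to\infty$. Take unit vectors $x\propto I/d+aZ$ and $y\propto I$. Then $|\langle x,y\rangle|$ has order $1/a$, and $\nu(x,y)\ge\|f(I/d+aZ)\|$. $\square$

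**Theorem V.2.** Let $f$ be a non-constant admissible polynomial. Let $L\ge2$ satisfy $\kappa_{\rm glob}(f)\le L$ and $f(\varrho)\ge I/L$ for all states $\varrho$. Consider channels $\Lambda$ with $\Lambda(\varrho^{\otimes n})=f(\varrho)^{\otimes m}$ for all states $\varrho$.

(i) If such a channel exists, then $n\ge m\,\kappa_{\rm glob}(f)$.

(ii) There is an absolute constant $c$ such that such a channel exists whenever $n\ge2$ and
$$n\ \ge\ m\,\kappa_{\rm glob}(f)+L^c\,d^2\,n^{3/4}\log n. \tag{V.2}$$

*Proof.* (i) The polynomial identity $\Lambda(X^{\otimes n})=f(X)^{\otimes m}$ extends to all $X$ of trace one. For unit vectors $x,y$, complete positivity then gives
$$\begin{bmatrix}F(x)^{\otimes m}&\langle y,x\rangle^nf(\varrho_{x,y})^{\otimes m}\\ \langle x,y\rangle^nf(\varrho_{y,x})^{\otimes m}&F(y)^{\otimes m}\end{bmatrix}\ge0 .$$
Hence $|\langle x,y\rangle|^n\nu(x,y)^m\le1$.

(ii) Write $R:=\kappa_{\rm glob}(f)$. By Lemma V.1, $n\ge m\deg f\ge m$. Thus
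$$P(x,y):=\langle y,x\rangle^nf(\varrho_{x,y})^{\otimes m}$$
is a kernel of degree $n$, with $P(y,x)=P(x,y)^*$ and $M_P=I$. By Lemma II.2, it suffices to show that $P$ is positive.

*Step 1: Reduction to an integral.* Use the notation (IV.1), and give $\mathcal P_n$ the inner product $\int\langle\hat s,\hat s'\rangle dx$. Expanding $P$ in an orthonormal basis shows that $P$ is positive if and only if $\iint q\,dx\,dy\ge0$ for every unit vector $s\in\mathcal P_n$, where
$$q(x,y):=\operatorname{Re}\left[\langle y,x\rangle^n\left\langle\hat s(x),\big(F(x)^{-1/2}f(\varrho_{x,y})F(y)^{-1/2}\big)^{\otimes m}\hat s(y)\right\rangle\right].$$
This function does not depend on the phase of $y$, so we may use (II.2). Let $\mathcal I(r)$ be the conditional expectation of $q$ given $|t|=r$. The definition of $R$ and the Cauchy–Schwarz inequality give
$$|\mathcal I(r)|\le(1+r^2)^{-(n-mR)/2}. \tag{V.3}$$
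For small $r=|t|$, substituting the definitions of $k$ and $w$ gives
$$q=(1+r^2)^{-n}\operatorname{Re}\big\langle\tilde s(0),w(t,\bar t)^{\otimes m}\tilde s(t)\big\rangle, \tag{V.4}$$
where $\tilde s(t):=(k(t,0)^{-1}A^{-1/2})^{\otimes m}s(x+te)$ is holomorphic and $\tilde s(0)=\hat s(x)$.

*Step 2: Single-copy estimates.* We write $O_L(a)$ for a quantity of norm at most $L^{c'}a$, with an absolute constant $c'$.

For $|t|,|\tau|\le1/(2L)$, the normalizations of $x+te$ and $x+\bar\tau e$ have overlap at least $1-1/(2L^2)$. Since $\|f(\varrho_{x,y})\|\le\nu(x,y)$ and $R\le L$, we get $\|k(t,\tau)\|\le2L$ on this bidisc. By the Cauchy estimates, $\|k-I\|\le1/2$ on a bidisc of radius $L^{-c'}$. After shrinking it, (V.1) holds there with $O_L$ in place of $O$, and $\kappa_{x,e}=O_L(1)$.

For $t$ in this range, consider the frame
$$x':=\frac{x+te}{\sqrt{1+|t|^2}},\qquad e':=\frac{e-\bar tx}{\sqrt{1+|t|^2}} .$$
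For fixed $t$, it is uniformly distributed if $(x,e)$ is. The vector $x'+ze'$ is proportional to $x+\frac{t+z}{1-\bar tz}e$, so the Cauchy estimates also give $\kappa_{x',e'}=\kappa_{x,e}+O_L(|t|)$. Moreover,
$$\tilde s(t)=(1+|t|^2)^{n/2}\,V^{\otimes m}\hat s(x'),\qquad V:=k(t,0)^{-1}A^{-1/2}F(x')^{1/2}. \tag{V.5}$$
Here $V=I+O_L(|t|)$. Since $VV^*=w(t,\bar t)^{-1}$, we also have $V^*V=I+O_L(|t|^2)$.

*Step 3: Moving the contour.* Let $\eta:=L^{-c''}$, with an absolute constant $c''$ large enough for the estimates below. Put
$$r_1:=\eta n^{-1/2},\qquad r_0:=\eta n^{-3/8},$$
and fix $0<r\le r_0$. Define
$$w_{x,e}:=I+r^2\kappa_{x,e}\ge I/2,\qquad N(x,e):=\big|(w_{x,e}^{1/2})^{\otimes m}\hat s(x)\big| .$$

On $|t|=r$ we have $\bar t=r^2/t$. The function $\langle\tilde s(0),w(t,r^2/t)^{\otimes m}\tilde s(t)\rangle$ is holomorphic on an annulus containing the circles of radii $r$ and $r_1$. Its averages over the two circles are therefore equal.

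On $|t|=r_1$ we have $|r^2/t|\le\eta n^{-1/4}$. Hence (V.1) gives
$$w(t,r^2/t)=w_{x,e}^{1/2}(I+X)w_{x,e}^{1/2},\qquad X=O_L(\eta/n).$$
As $m\le n$, it follows that $\|(I+X)^{\otimes m}-I\|\le1/4$. On the same circle, Step 2 gives
$$V^*w_{x,e}V=w_{x',e'}+O_L(r_1^2+r^2r_1)\le\big(1+O_L(\eta/n)\big)\,w_{x',e'} .$$
Together with (V.5), this yields $|(w_{x,e}^{1/2})^{\otimes m}\tilde s(t)|\le2N(x',e')$.

By the mean value property, the circle average of $\langle\tilde s(0),w_{x,e}^{\otimes m}\tilde s(t)\rangle$ is $N(x,e)^2$. Replacing $w_{x,e}$ by $w(t,r^2/t)$ changes the integrand by at most $\frac12N(x,e)N(x',e')$. The two frames have the same distribution, so averaging over $(x,e)$ and using the Cauchy–Schwarz inequality gives
$$\mathcal I(r)\ge\tfrac12(1+r^2)^{-n}\,\mathbb E\,N(x,e)^2\ge0,\qquad r\le r_0. \tag{V.6}$$

*Step 4: Integration over $r$.* For $r\le r_1$ we have $(1+r^2)^{-n}w_{x,e}^{\otimes m}\ge I/2$, so $\mathcal I(r)\ge1/4$. This range has probability at least $(r_1^2/2)^p$. By (V.3) and (V.6),
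$$\iint q\,dx\,dy\ \ge\ \frac14\left(\frac{\eta^2}{2n}\right)^p-\exp\left(-\frac{\eta^2(n-mR)}{4n^{3/4}}\right).$$
This is non-negative under (V.2) if $c$ is large enough. $\square$

*Proof of Theorem III.2 (iii).* If (ex) holds for some $m$, then tracing out $m-1$ outputs shows that $f$ is a polynomial. For constant $f$ both quantities are zero. In all other cases, apply Lemma V.1 and Theorem V.2. $\square$

## VI. TRACE-NORM ERROR

The two propositions of this section prove Theorem III.2 (i). The direct part follows the estimate-then-convert strategy that is also used in [8].

**Proposition VI.1.** Criterion (tr) can be met at every rate $R>\kappa_{\rm av}(f)$.

*Proof.* Choose positive integers $a,b$ with $\kappa_{\rm av}(f)\le a/b<R$. For a unit vector $x$ and $\zeta\in x^\perp$, let $B(\zeta):=\partial_tF(x+t\zeta)|_{t=0}$. Define a linear map $V_x:E^{\otimes a}\to\mathcal B(\mathcal K)^{\otimes b}$ by
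$$x^{\otimes a}\mapsto(A^{1/2})^{\otimes b},\qquad\partial_t(x+t\zeta)^{\otimes a}\big|_0\mapsto\partial_t\big(A^{1/2}+tB(\zeta)A^{-1/2}\big)^{\otimes b}\big|_0,$$
and by zero on the orthogonal complement of these vectors.

Since $\operatorname{Tr}B(\zeta)=0$, the two images are orthogonal in the Hilbert–Schmidt inner product. By (III.1), the second has squared norm
$$b\operatorname{Tr}B(\zeta)A^{-1}B(\zeta)^*\le a|\zeta|^2.$$
So $V_x$ is a contraction, and
$$\Phi_x(|\psi\rangle\langle\psi|):=(V_x\psi)(V_x\psi)^*+\big(|\psi|^2-|V_x\psi|^2\big)A^{\otimes b}$$
defines a channel.

By construction, $\Phi_x(|y\rangle\langle y|^{\otimes a})$ and $F(y)^{\otimes b}$ agree to first order at $[y]=[x]$. Their difference is thus $O(u)$ uniformly over unit vectors, where $u=1-|\langle x,y\rangle|^2$. The Umegaki relative entropy satisfies $D(\omega\|\sigma)\le\operatorname{Tr}(\omega-\sigma)^2\sigma^{-1}$, and $F$ is uniformly invertible. Hence the relative entropy of these two states is $O(u^2)$.

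Now apply Lemma II.1, which gives a mixture of states $|y\rangle\langle y|^{\otimes n}$ with $\varrho_y=\varrho$. Measure $\ell:=\lceil m^{2/3}\rceil$ of the copies with the measurement (II.1). For the outcome $x$, the variable $u$ has density proportional to $u^{p-1}(1-u)^\ell$, so $\mathbb Eu^2=O(\ell^{-2})$.

Apply $\Phi_x$ to $\lceil m/b\rceil$ blocks of the remaining copies, and discard any surplus. By additivity, convexity and monotonicity, the output has relative entropy $O(m/\ell^2)=o(1)$ from $f(\varrho)^{\otimes m}$. Pinsker's inequality finishes the proof. $\square$

**Proposition VI.2.** If (tr) holds at rate $R$, then $R\ge\kappa_{\rm av}(f)$.

*Proof.* Fix a frame $(x,e)$, and let
$$\Xi(t):=\Lambda_m(\varrho_{x+te}^{\otimes n})-F(x+te)^{\otimes m}.$$
Along the real and the imaginary axis, both $\varrho_{x+te}$ and $F(x+te)$ have the form $\gamma\gamma^*$, where $\gamma$ is a smooth curve of Hilbert–Schmidt unit vectors with $\langle\gamma,\dot\gamma\rangle=0$. One can take $\gamma=(x+te)/\sqrt{1+|t|^2}$ and $\gamma=F(x+te)^{1/2}$, respectively.

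By this orthogonality, the first two derivatives of $\gamma^{\otimes j}$ have norms $O(\sqrt j)$ and $O(j)$. So the second derivatives of $\Xi$ along the two axes have trace norm $O(m)$ near $0$. Since $\|\Xi\|_1\le\varepsilon_m$, where we may assume $\varepsilon_m>0$, Taylor's formula with step $\sqrt{\varepsilon_m/m}$ gives
$$\|\partial_t\Xi(0)\|_1=o(\sqrt m). \tag{VI.1}$$

Let $Z:=A^{-1}B^*$, $Z_m:=m^{-1/2}\sum_iZ^{(i)}$ and $\beta:=\operatorname{Tr}BA^{-1}B^*$. We have $Z^*A=B$ and $\operatorname{Tr}AZ=0$, whence
$$\partial_tF(x+te)^{\otimes m}\big|_0=\sqrt m\,Z_m^*A^{\otimes m},\qquad\operatorname{Tr}A^{\otimes m}Z_mZ_m^*=\beta,\qquad\operatorname{Tr}A^{\otimes m}(Z_mZ_m^*)^2=O(1).$$
For fixed $T$, let $Y:=\mathbf 1_{[0,T]}(Z_mZ_m^*)Z_m$ and $\beta_m:=\operatorname{Tr}A^{\otimes m}YY^*$. Then $\|Y\|^2\le T$ and $\beta-O(1/T)\le\beta_m\le\beta$. Since $YZ_m^*=YY^*$,
$$\operatorname{Tr}Y\,\partial_tF(x+te)^{\otimes m}\big|_0=\sqrt m\,\beta_m .$$

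On the input side, $\partial_t\varrho_{x+te}^{\otimes n}|_0=\xi(x^{\otimes n})^*$, where $\xi:=\partial_t(x+te)^{\otimes n}|_0$ has $|\xi|^2=n$. The Kraus representation and the Cauchy–Schwarz inequality give
$$\big|\operatorname{Tr}Y\Lambda_m(\xi(x^{\otimes n})^*)\big|^2\le n\operatorname{Tr}YY^*\Lambda_m(\varrho_x^{\otimes n}).$$
By (VI.1), this implies $m|\beta_m+o(1)|^2\le n(\beta_m+o(1))$. Letting $m\to\infty$ and then $T\to\infty$ gives $\beta\le R$. $\square$

## VII. DATA PROCESSING UNDER NON-LINEAR MAPS

For a family $W=(W_j)$ of states, we write $f(W):=(f(W_j))$ and $W^{\otimes n}:=(W_j^{\otimes n})$. Theorem III.2 (iii) immediately gives the following, for any index set.

**Corollary VII.1.** Let $\Delta$ be a divergence of families of states that is monotone under channels and satisfies $\Delta(W^{\otimes n})=n\Delta(W)$. If $f$ is an admissible polynomial and $\Delta(W)$ is finite, then
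$$\Delta(f(W))\le\kappa_{\rm glob}(f)\,\Delta(W).$$

For divergences built from geometric means we can treat all admissible maps, with the optimal constant.

**Definition VII.2.** A *mean* $G$ assigns a positive definite operator to every $r$-tuple $W$ of positive definite operators, in every dimension, such that:

1. $G$ is order-preserving;
2. $G(W^{\otimes n})=G(W)^{\otimes n}$;
3. $\Lambda(G(W))\le G(\Lambda(W))$ for every CP map $\Lambda$ with $\Lambda(I)>0$.

For $\alpha\in[1,+\infty]$ and invertible states $W_0,\dots,W_r$, let
$$\Delta^G_\alpha(W):=D^*_\alpha\big(W_0\,\|\,G(W_1,\dots,W_r)\big).$$

Here $D_\alpha^*$ is the sandwiched Rényi divergence, which is the Umegaki relative entropy for $\alpha=1$ and the max-relative entropy for $\alpha=+\infty$. Iterated Kubo–Ando geometric means are examples of means. Divergences of this form were introduced in [18]; see also [3].

**Theorem VII.3.** For an admissible $f$, the number $\kappa_{\max}(f)$ is the smallest $R\ge0$ such that
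$$\Delta^G_\alpha(f(W))\le R\,\Delta_\alpha^G(W) \tag{VII.1}$$
for all means $G$, all $\alpha\in[1,+\infty]$ and all tuples $W$ of invertible states.

*Proof.* Let $1<\alpha<+\infty$ and $Q(X\|Y):=\operatorname{Tr}\big(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}\big)^\alpha$. This function is multiplicative, increasing in $X$ and decreasing in $Y$. It does not increase under channels [19]. Completing a trace non-increasing CP map by a failure flag shows that it does not increase under such maps either.

Let $\Lambda_m$ satisfy (rel) at a rate $R>\kappa_{\max}(f)$. Writing $G(W)$ for $G(W_1,\dots,W_r)$, Definition VII.2 gives $\Lambda_m(G(W)^{\otimes n})\le G(f(W))^{\otimes m}$. Therefore
$$e^{-\alpha\varepsilon_m}Q\big(f(W_0)\|G(f(W))\big)^m\le Q\big(\Lambda_m(W_0^{\otimes n})\|\Lambda_m(G(W)^{\otimes n})\big)\le Q\big(W_0\|G(W)\big)^n .$$
Take logarithms, and let $m\to\infty$ and $R\searrow\kappa_{\max}(f)$. This proves (VII.1) with $R=\kappa_{\max}(f)$. The endpoint values of $\alpha$ follow by taking limits.

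For optimality we use the prediction error matrix, which is also the basic object of [5]. Divide the unit circle into $r$ equal arcs, and let $W(z):=W_j$ on the $j$-th arc. Define
$$\langle v_0,G(W)v_0\rangle:=\inf_v\int\langle v(z),W(z)v(z)\rangle\,\frac{|dz|}{2\pi}, \tag{VII.2}$$
where $v$ runs over the polynomials in $\bar z$ with constant term $v_0$.

By the Wiener–Masani theorem [20], $W(z)=g(z)g(z)^*$ almost everywhere, where $g$ and $g^{-1}$ are bounded and holomorphic on the disc. As $v^*g$ is holomorphic, the mean value property gives $G(W)\ge g(0)g(0)^*$. Approximating $v_0^*g(0)g^{-1}$ by polynomials gives equality. This proves property 2, and properties 1 and 3 follow from (VII.2) and the Kraus representation.

Fix a frame with $x$ invertible, and a small $t>0$. Let $W_0:=\varrho_x$ and $W_j:=\varrho_{x+tz_je}$, where $z_j$ lies on the $j$-th arc. As $r\to\infty$, $W(z)$ converges uniformly to the invertible function $\varrho_{x+tze}$. Since $v(z)^*(x+tze)$ is holomorphic, (VII.2) gives $G(W)\ge(1-o(1))\varrho_x/(1+t^2)$. Hence
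$$\limsup_{r\to\infty}\Delta^G_{+\infty}(W)\le\log(1+t^2).$$

For $f(W)$, use the test function $z\mapsto v(tz)$ from Lemma IV.1 in (VII.2). The circle average of $\varphi(tz)$ is $1-\lambda t^2+O(t^3)$, while $\langle v_0,f(W_0)v_0\rangle=1$. Hence
$$\liminf_{r\to\infty}\Delta^G_{+\infty}(f(W))\ge\lambda t^2-O(t^3).$$
So (VII.1) forces $R\ge\lambda=\lambda_{\max}(\kappa_{x,e})$. Frames with invertible $x$ are dense, whence $R\ge\kappa_{\max}(f)$. $\square$

Recall from [3] the geometric relative entropies
$$D^{\#_\gamma}(\varrho\|\sigma):=\frac1{1-\gamma}D(\varrho\|\sigma\#_\gamma\varrho),\qquad\gamma\in[0,1).$$
They are jointly convex. On invertible states they converge, as $\gamma\nearrow1$, to the Belavkin–Staszewski relative entropy, which we denote by $D^{\#_1}$ and which is also jointly convex.

**Corollary VII.4.** Let $f$ be admissible. The inequality $\Delta(f(W))\le\kappa_{\max}(f)\Delta(W)$ holds on invertible states for $\Delta=D^{\#_\gamma}$, $\gamma\in[0,1]$. It also holds for the barycentric Rényi divergences
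$$\Delta(W)=\inf_\omega\sum_j\pi_jD^{\#_{\gamma_j}}(\omega\|W_j),$$
where $(\pi_j)$ is a finitely supported probability distribution and $\gamma_j\in[0,1]$.

*Proof.* For the first assertion, apply Theorem VII.3 with $\alpha=1$, $G=\#_\gamma$ and $W=(\varrho,\sigma,\varrho)$, and take the limit for $\gamma=1$. For the second, convexity allows us to restrict the infimum to invertible $\omega$. Then use $f(\omega)$ as a trial state for $f(W)$. $\square$

## VIII. EXAMPLES

**Example VIII.1 (Linear maps).** Let $f=\Phi$ be linear and admissible. Then $\kappa_{x,e}=I-A^{-1/2}\Sigma A^{-1/2}$, where
$$\Sigma:=\Phi(ee^*)-\Phi(ex^*)\Phi(xx^*)^{-1}\Phi(xe^*).$$
Adding a multiple of $x$ to $e$ does not change $\Sigma$. Hence $R_{\rm tr}(\Phi)\le1$ exactly when $\operatorname{Tr}\Sigma\ge0$ for all $x\neq0$ and $e$. This tracial inequality is equivalent to the Schwarz inequality $\Phi^*(YY^*)\ge\Phi^*(Y)\Phi^*(Y)^*$ for the adjoint map [21].

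Likewise, $R_{\rm rel}(\Phi)\le1$ exactly when $\Sigma\ge0$ always holds, i.e., when $\Phi$ is 2-positive. This agrees with the monotonicity under 2-positive maps found in [5].

**Example VIII.2 (Noisy transposition).** For an integer $q\ge2$, let $\Phi_q(\varrho):=(I+q\varrho^{\mathrm T})/(d+q)$. Let $\mathbb F_{0i}$ be the swap of the factors $0$ and $i$. The Jucys–Murphy operator $\sum_{i=1}^n\mathbb F_{0i}$ on $(\mathbb C^d)^{\otimes(n+1)}$ has smallest eigenvalue $-\min\{n,d-1\}$.

By [7, Theorem 2], one exact output can be made from $n$ inputs if and only if $\sum_i(I+q\mathbb F_{0i})\ge0$. It therefore costs $q(d-1)$ copies. In contrast,
$$R_{\rm ex}(\Phi_q)=R_{\rm rel}(\Phi_q)=q,\qquad R_{\rm tr}(\Phi_q)=\frac{q^2}{d+q}.$$

Indeed, $A\ge I/(d+q)$ gives $\operatorname{Tr}BA^{-1}B^*\le q^2/(d+q)$. The frame $x=|0\rangle\langle0|$, $e=|1\rangle\langle0|$ attains this bound, and it has $\langle0|\kappa_{x,e}|0\rangle=q$. By Lemma V.1, it remains to show that $\kappa_{\rm glob}(\Phi_q)\le q$.

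Given vectors $v,v'$, let $\Pi$ be a rank-two projection whose range contains both. Consider the map that applies $\Pi\Phi_q(\cdot)\Pi$ to a randomly chosen one of $q$ inputs and discards the others. Its Choi matrix is a positive multiple of a direct sum of operators $I+\sum_i\mathbb F_{0i}$ acting on qubits, so the map is CP. The argument of Theorem V.2 (i) now gives
$$|\langle x,y\rangle|^{2q}\,|\langle v,\Phi_q(\varrho_{x,y})v'\rangle|^2\le\langle v,F(x)v\rangle\,\langle v',F(y)v'\rangle .$$
As $v,v'$ are arbitrary, $|\langle x,y\rangle|^q\nu(x,y)\le1$.

Thus joint processing reduces the exact cost by the factor $d-1$. By Theorem V.2 with $L=d+q$, a cost of $q+1$ per output is reached at a block length polynomial in $d$ and $q$.

**Example VIII.3 (The three rates differ).** For $0<a<1/2$, let
$$f(\varrho):=\operatorname{diag}\left(\tfrac12+a\operatorname{Tr}\varrho^2,\ \tfrac12-a\operatorname{Tr}\varrho^2\right).$$
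A noisy swap test and the degree bound give $R_{\rm ex}(f)=2$. At $t=0$,
$$\partial_t\partial_{\bar t}\operatorname{Tr}\varrho_{x+te}^2=2\operatorname{Tr}\varrho_x(ee^*-\varrho_x)+2|ex^*|^2 .$$
This lies in $[-2,2]$, and equals $-2$ for $x=|0\rangle\langle0|$, $e=|1\rangle\langle1|$. Hence, as $a\to0$, we have $R_{\rm rel}(f)=4a+O(a^2)$ and $R_{\rm tr}(f)=O(a^2)$.

**Example VIII.4 (The failure flag is needed).** On a qubit, let $M_1:=|0\rangle\langle0|+aI$, $M_2:=|+\rangle\langle+|+aI$ and $M:=M_1+M_2$, with $a>0$. Put
$$f(\varrho):=\frac{\operatorname{diag}(\operatorname{Tr}M_1\varrho,\ \operatorname{Tr}M_2\varrho)}{\operatorname{Tr}M\varrho}.$$
The eigenvalues of $\kappa_{x,e}$ are $-\partial_t\partial_{\bar t}\log F_{jj}$. Since $\log\operatorname{Tr}M_j(x+te)(x+te)^*$ is subharmonic, $\kappa_{\max}(f)\le\|M\|\|M^{-1}\|<6$.

However, $f$ maps the non-orthogonal states $|1\rangle$ and $|-\rangle$ to states whose fidelity tends to $0$ as $a\to0$. By the monotonicity of fidelity, trace-preserving maps with bounded relative error need a rate that tends to infinity. The example also shows that the inequality of Corollary VII.4 fails for the sandwiched Rényi divergence of order $1/2$.

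## IX. CONCLUSION AND OUTLOOK

For a completely unknown input state and a smooth target with invertible values, we obtained single-copy formulas for the conversion rate under three error criteria. The trace-norm rate depends on the first derivatives of the map, the relative-error rate on the first two, and the zero-error rate on its global complex extension. The relative-error rate also gives a data processing inequality under non-linear maps for the geometric relative entropies and the barycentric divergences of Corollary VII.4.

Several questions remain open. Our proofs use the invertibility of $f(\varrho)$ throughout, and we do not know the rates when its rank is allowed to drop. We do not know the optimal second-order term in (V.2). Example VIII.4 shows that relative-error simulation by trace-preserving maps has a different rate, which we have not determined. Finally, for exact simulation of non-polynomial maps it is natural to allow a random number of inputs, as in [6], and to ask for the smallest expected number per output.
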